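\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ol{\overline}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\title{\bf A Short Proof of Asymptotic Normality for Rank-based Stochastic Gradient Descent with Survival Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When censored survival data arrive in a stream, the accelerated failure time model can be fitted by stochastic gradient descent on the Gehan loss of small batches. Xu, Ying and Zhao (2020) showed that the average of the iterates is asymptotically linear and normal. In this paper we give a short, self-contained proof of their theorem. One application of convexity to the hyperbolic cosine controls the iterates on the whole parameter space, and a summation by parts reduces the theorem to the central limit theorem for i.i.d.\ vectors. The proof uses no almost sure convergence, stopping times, matrix products or martingale limit theorems. We keep the original fixed batch size and learning rates, and assume bounded covariates, a bounded error density with bounded derivative, and a positive definite Hessian at the true parameter. The smoothness assumption on the conditionally independent censoring is not needed, and the remainder is bounded in $L^1$ at an explicit rate. The argument extends to online resampling with weights of finite variance.
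\end{abstract}

\section{Introduction}
Survival records are often too numerous to be held in memory, and an estimator must then be computed in a single pass. Let $T$ be a failure time, $C$ a censoring time and $X$ a vector of $p$ covariates. One observes independent copies of $Z=(\wt T,\delta,X)$, where $\wt T=T\wedge C$ and $\delta=I\{T\le C\}$. Under the accelerated failure time model,
\begin{equation}\label{aft}
\log T=X^T\beta_0+\epsilon,
\end{equation}
with an error $\epsilon$ that is independent of $X$ and has an unknown distribution. The rank statistic of \citet{gehan} gives a monotone estimating function for $\beta_0$ \citep{fr}, but it compares all pairs of observations. \citet{xyz} compare pairs only within batches of size $k$, take one stochastic gradient descent (SGD) step per batch, and average the iterates as in \citet{ruppert} and \citet{pj}. Their main result, Theorem 2.1, states that this average is asymptotically linear and normal.

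The difficulty in proving such a result is that the Gehan loss is not smooth and grows only linearly, so the squared distance to $\beta_0$ does not contract at a uniform rate. The classical argument of \citet{pj}, adapted to resampling by \citet{fang}, proves almost sure convergence, localizes with stopping times, compares the algorithm with a linear recursion through products of matrices, and applies a martingale central limit theorem. Summation by parts is a quicker way to treat the average \citep{pelletier,mb}, but it needs a rate of convergence for the iterates, and without strong convexity that rate is the hard part. \citet{gb} obtains it from the Robbins--Siegmund theorem and matrix products, or from an induction that couples moments of different orders. The works closest to ours use Lyapunov functions of exponential growth. \citet{gp} build one from the objective function, whose Hessian they assume bounded and Lipschitz. \citet{zhang} join a polynomial near the minimizer to an exponential far from it. Both approaches rest on a Taylor expansion of the Lyapunov function with a random remainder.

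We replace this stage by one inequality. If $\|b\|=r>0$, $\|z\|\le1$ and $h\ge0$, then
\begin{equation}\label{key}
\cosh\|b-hz\|\le\cosh r\,\cosh h-\frac{b^Tz}{r}\,\sinh r\,\sinh h .
\end{equation}
It follows in two lines from convexity. Its right side has no remainder and is affine in $z$, so a random gradient can be replaced by its mean. The mean squared error of the iterates then satisfies a linear scalar recursion from the first step on, whatever the starting point. The ingredients of (\ref{key}) are classical: the right side is that of the hyperbolic law of cosines, the proof is the chord bound of \citet{hoeffding}, and \citet{pinelis} used the hyperbolic cosine of a norm to study martingales. Our contribution is to use it here in place of the arguments above.

A second observation concerns the model. When the two terms of the score that belong to one pair are added, the two censoring times enter through a single threshold, and the conditional mean at $\beta_0$ is zero for every value of that threshold. The mean score can therefore be linearized without differentiating the censoring distribution.

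Section 2 recalls the estimator and states the theorem with its assumptions. Section 3 treats resampling with weights of finite variance, and Section 4 discusses the scope of the argument. The Appendix contains complete proofs. That of the main theorem consists of Sections A.1--A.3.

\section{Method}
\subsection{Estimation}
Fix an integer $k\ge2$ and divide the observations into successive batches $D_i=\{Z_{i,1},\dots,Z_{i,k}\}$. Write $e_{i,l}(\beta)=\log\wt T_{i,l}-\beta^TX_{i,l}$ and $a^-=\max(-a,0)$. The Gehan loss of the $i$th batch and its score are
\begin{align}
l_i(\beta)&=\frac1k\sum_{l=1}^k\sum_{j=1}^k\delta_{i,l}\{e_{i,l}(\beta)-e_{i,j}(\beta)\}^-,\\
s_i(\beta)&=\frac1k\sum_{l=1}^k\sum_{j=1}^k\delta_{i,l}(X_{i,l}-X_{i,j})\,I\{e_{i,l}(\beta)\le e_{i,j}(\beta)\}.\label{score}
\end{align}
The function $l_i$ is convex. Given any fixed $\wh\beta_0\in\mathbb R^p$, the estimator of \citet{xyz} is $\ol\beta_n$, where
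\begin{equation}\label{sgd}
\wh\beta_i=\wh\beta_{i-1}-\gamma_is_i(\wh\beta_{i-1}),\qquad
\ol\beta_n=\frac1n\sum_{i=1}^n\wh\beta_i .
\end{equation}
Throughout, $\gamma_i=\gamma_1i^{-\alpha}$ for some $\gamma_1>0$ and $1/2<\alpha<1$.

\subsection{Limiting distribution}
We take $C$ and $T$ to be conditionally independent given $X$. Together with (\ref{aft}), this makes $\epsilon$ independent of $(X,C)$. Let $F$ be the distribution function of $\epsilon$, let $\ol F=1-F$, and let $\|\cdot\|$ be the Euclidean norm. Put
\begin{gather*}
L(\beta)=\E\{l_i(\beta)-l_i(\beta_0)\},\qquad S(\beta)=\E s_i(\beta),\\
H_0=\nabla^2L(\beta_0),\qquad V=\operatorname{Cov}(s_i(\beta_0)).
\end{gather*}
Subtracting $l_i(\beta_0)$ keeps $L$ finite when $\epsilon$ has no mean and does not affect its derivatives. The assumptions of \citet{xyz} are the following.
\begin{enumerate}
\item[(A1)] $X$ is bounded and has a nonsingular covariance matrix.
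\item[(A2)] $F$ has a differentiable density $f$, with $\sup f<\infty$ and $\sup|f'|<\infty$.
\item[(A3)] Given $X$, the time $C$ has a bounded density with bounded derivative.
\item[(A4)] $H_0$ is positive definite.
\end{enumerate}
We use neither (A3) nor the second half of (A1). The existence of $H_0$ is shown in the proof of Lemma \ref{lem:score}.

\begin{thm}\label{main}
Suppose that $X$ is bounded and that (A2) and (A4) hold, as is the case under (A1)--(A4). Then, as $n\to\infty$, we have (i)
\begin{equation}\label{rep}
\sqrt n(\ol\beta_n-\beta_0)=-\frac1{\sqrt n}\sum_{i=1}^nH_0^{-1}s_i(\beta_0)+R_n,
\end{equation}
where $R_n=o_p(1)$, and in fact
\begin{equation}\label{rate}
\E\|R_n\|=O\big(n^{-(1-\alpha)/2}+n^{-(\alpha-1/2)}+n^{-\alpha/4}\big);
\end{equation}
and (ii)
\begin{equation}
\sqrt n(\ol\beta_n-\beta_0)\Rightarrow N(0,\Sigma),\qquad\Sigma=H_0^{-1}VH_0^{-1}.
\end{equation}
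\end{thm}

\noindent{\bf Remark 1.} Theorem \ref{main} contains Theorem 2.1 of \citet{xyz}. It also allows censoring distributions with atoms, such as a fixed end of follow-up. If $\wh\beta_0$ is random and independent of the batches, conditioning on it shows that $R_n=o_p(1)$ and (ii) remain true.

\medskip
\noindent{\bf Remark 2.} For $\alpha=2/3$ the bound (\ref{rate}) is $O(n^{-1/6})$. We do not claim that it is sharp. Exponents of this kind are familiar for averaged SGD; see \citet{mb} for strongly convex losses and \citet{llw} for quantiles.

\section{Inference}
To estimate the distribution of $\ol\beta_n$, \citet{xyz} perturb the recursion with i.i.d.\ nonnegative weights $\omega_1,\omega_2,\dots$ that are independent of the data. With $s_i^*=\omega_is_i$ and $\wh\beta_0^*=\wh\beta_0$, let
\[
\wh\beta_i^*=\wh\beta_{i-1}^*-\gamma_is_i^*(\wh\beta_{i-1}^*),\qquad
\ol\beta_n^*=\frac1n\sum_{i=1}^n\wh\beta_i^* .
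\]
The proof of Theorem \ref{main} applies to this recursion after a truncation of the weights. Write $\Pp^*$ for probability given the data.

\begin{thm}\label{boot}
Assume the conditions of Theorem \ref{main}, $\E\omega_1=1$ and $\E\omega_1^2<\infty$. Then (i)
\begin{equation}\label{repstar}
\sqrt n(\ol\beta_n^*-\beta_0)=-\frac1{\sqrt n}\sum_{i=1}^nH_0^{-1}s_i^*(\beta_0)+R_n^*,\qquad R_n^*=o_p(1);
\end{equation}
and (ii) if $\operatorname{Var}(\omega_1)=1$, then, in probability,
\[
\sup_{v\in\mathbb R^p}\Big|\Pp^*\big\{\sqrt n(\ol\beta_n^*-\ol\beta_n)\le v\big\}-\Pp\big\{\sqrt n(\ol\beta_n-\beta_0)\le v\big\}\Big|\to0 .
\]
\end{thm}

\noindent Part (ii) is Theorem 3.2 of \citet{xyz} without (A3). Their Theorem 3.1 states (i) with no second moment condition on the weights. We prove it only for finite variance, which is the case used by their resampling procedure.

\section{Discussion}
The proof of Theorem \ref{main} has three steps: a computation for one pair of observations, a scalar recursion obtained from (\ref{key}), and a summation by parts. The last step is standard, and the simplification lies in the first two. Consistency is never proved separately, and no result from the theory of stochastic approximation or counting processes is invoked. The text of \citet{xyz} available to us refers to an appendix of proofs but does not include it, so our comparison is with the general arguments described in Section 1.

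The survival model enters only through Lemma \ref{lem:score}. Sections A.2 and A.3 therefore apply to any i.i.d.\ scores that satisfy its four bounds with an invertible $H_0$. Boundedness of the score is essential to our use of (\ref{key}), and unbounded covariates would need a further argument. We have not revisited the efficiency comparison in Theorem 2.2 of \citet{xyz}, which is a separate calculation.

\appendix
\section{Appendix: proofs}
Write $\Delta_i=\wh\beta_i-\beta_0$ and let $\mathcal F_i$ be the $\sigma$-field generated by $D_1,\dots,D_i$. The conditions of Theorem \ref{main} are in force throughout.

\subsection{The score}
\begin{lem}\label{lem:score}
There are constants $K,c>0$ such that, for all $b\in\mathbb R^p$,
\begin{enumerate}
\item[(a)] $\|s_i(\beta_0+b)\|\le K$;
\item[(b)] $\E\|s_i(\beta_0+b)-s_i(\beta_0)\|^2\le K\|b\|$;
\item[(c)] $\|S(\beta_0+b)-H_0b\|\le K\|b\|^2$, and in particular $S(\beta_0)=0$;
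\item[(d)] $b^TS(\beta_0+b)\ge cK\|b\|\,(\|b\|\wedge1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) holds because $X$ is bounded. Take two observations of a batch, label them $1$ and $2$, and put
\[
W=X_1-X_2,\qquad t=W^Tb,\qquad\xi_j=\log C_j-X_j^T\beta_0 .
\]
At $\beta=\beta_0+b$, the $(1,2)$ term of (\ref{score}) is $W\delta_1I\{\epsilon_1\le(\epsilon_2\wedge\xi_2)+t\}$. It differs from its value at $b=0$ only if $\epsilon_1$ lies within $|t|$ of $\epsilon_2\wedge\xi_2$. Given the covariates, the censoring times and $\epsilon_2$, this has probability at most $2|t|\sup f$, which proves (b). The same conditioning shows that a tie $\epsilon_1=(\epsilon_2\wedge\xi_2)+t$ has probability zero. Hence $\nabla l_i(\beta)=s_i(\beta)$ almost surely for each $\beta$, and $\nabla L=S$ by dominated convergence.

For (c), let $m_t=\xi_1\wedge(\xi_2+t)$. The $(1,2)$ and $(2,1)$ terms add up to $WJ$, where
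\[
J=I\{\epsilon_1\le(\epsilon_2+t)\wedge m_t\}-I\{\epsilon_2+t\le\epsilon_1\wedge m_t\}.
\]
Condition on the covariates and censoring times. Given also $\epsilon_1=u$, the mean of $J$ is $1-2F(u-t)$ if $u\le m_t$, and $-F(m_t-t)$ otherwise. The conditional mean of $J$ is therefore $\Psi(m_t,t)$, where
\[
\Psi(m,t)=\int_{-\infty}^m\{1-2F(u-t)\}\,dF(u)-F(m-t)\ol F(m).
\]
For every $m$ we have $\Psi(m,0)=F(m)-F(m)^2-F(m)\ol F(m)=0$. Expanding $F$ to first order thus gives
\[
|\Psi(m,t)-tq(m)|\le t^2\sup|f'|,\qquad q(m)=2\int_{-\infty}^mf(u)^2\,du+f(m)\ol F(m).
\]
Both $q$ and $q'=f^2+f'\ol F$ are bounded, and $|m_t-m_0|\le|t|$. So $\Psi(m_t,t)=tq(m_0)+O(t^2)$ with a nonrandom constant. Summing over the $k(k-1)/2$ pairs, we get, uniformly in $b$,
\[
S(\beta_0+b)=\frac{k-1}2\,\E(WJ)=\frac{k-1}2\,\E\{q(m_0)WW^T\}\,b+O(\|b\|^2).
\]
Hence $S=\nabla L$ is differentiable at $\beta_0$, (c) holds, and
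\begin{equation}\label{hess}
H_0=\frac{k-1}2\,\E\{q(m_0)WW^T\}.
\end{equation}

For (d), fix $K$ satisfying (a)--(c), let $\lambda>0$ be the least eigenvalue of $H_0$, and put $r_0=\min\{1,\lambda/(2K)\}$. For a unit vector $a$, the function $r\mapsto a^TS(\beta_0+ra)$ is nondecreasing because $L$ is convex. By (c) it is at least $\lambda r/2$ on $[0,r_0]$. It is therefore at least $(\lambda r_0/2)(r\wedge1)$ for all $r\ge0$.
\end{proof}

\subsection{The iterates}
\begin{lem}\label{lem:mse}
$\E\|\Delta_i\|^2=O(\gamma_i)$.
\end{lem}

\begin{proof}
Let $\|b\|=r$, $\|z\|\le1$ and $h\ge0$. Put $\theta=b^Tz/r\in[-1,1]$, with $\theta=0$ if $r=0$. Then
\[
\|b-hz\|^2\le r^2-2\theta rh+h^2=\frac{1+\theta}2(r-h)^2+\frac{1-\theta}2(r+h)^2 .
\]
The function $\cosh\sqrt x=\sum_{j\ge0}x^j/(2j)!$ is increasing and convex on $[0,\infty)$, so
\begin{align*}
\cosh\|b-hz\|&\le\frac{1+\theta}2\cosh(r-h)+\frac{1-\theta}2\cosh(r+h)\\
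&=\cosh r\cosh h-\theta\sinh r\sinh h .
\end{align*}
This is (\ref{key}). Take $z=s_i(\beta_0+b)/K$. Then $\E\theta\ge c(r\wedge1)$ by Lemma \ref{lem:score}(d). Moreover $\cosh r-1=\int_0^r\sinh x\,dx$ is at most $r\sinh r$, and it is at most $\sinh r=\cosh r-e^{-r}$. With $\Phi(b)=\cosh\|b\|-1$, it follows that
\begin{equation}\label{step}
\E\,\Phi\big(b-hs_i(\beta_0+b)/K\big)\le(\cosh h-c\sinh h)\,\Phi(b)+\cosh h-1 .
\end{equation}

Put $h_i=K\gamma_i$ and $v_i=\E\Phi(\Delta_i)$, which is finite because each $\Delta_i$ is bounded. Apply (\ref{step}) given $\mathcal F_{i-1}$, with $b=\Delta_{i-1}$ and $h=h_i$. Once $h_i\le1$, this yields
\begin{equation}\label{rec}
v_i\le(1-ch_i+h_i^2)\,v_{i-1}+h_i^2 .
\end{equation}
Recursions of this type go back to \citet{chung}, and this one is solved directly. Since $\alpha<1$, we have $h_{i-1}/h_i=1+O(1/i)=1+o(h_i)$. For all large $i$, therefore,
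\begin{equation}\label{max}
\frac{v_i}{h_i}\le\Big(1-\frac{ch_i}2\Big)\frac{v_{i-1}}{h_{i-1}}+h_i\le\max\Big(\frac{v_{i-1}}{h_{i-1}},\frac2c\Big).
\end{equation}
So $v_i/h_i$ is bounded, and $\|b\|^2\le2\Phi(b)$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Define
\[
\rho_i=S(\wh\beta_{i-1})-H_0\Delta_{i-1},\qquad
\zeta_i=s_i(\wh\beta_{i-1})-s_i(\beta_0)-S(\wh\beta_{i-1}).
\]
The recursion (\ref{sgd}) reads $H_0\Delta_{i-1}+s_i(\beta_0)=(\Delta_{i-1}-\Delta_i)/\gamma_i-\rho_i-\zeta_i$. Summing by parts, as in \citet{pelletier}, gives
\begin{equation}\label{decomp}
\sqrt n\,H_0R_n=\sum_{i=1}^n\{H_0\Delta_i+s_i(\beta_0)\}=B_n-\sum_{i=1}^n\rho_i-\sum_{i=1}^n\zeta_i,
\end{equation}
where
\[
B_n=H_0(\Delta_n-\Delta_0)+\frac{\Delta_0}{\gamma_1}-\frac{\Delta_n}{\gamma_n}+\sum_{i=1}^{n-1}\Big(\frac1{\gamma_{i+1}}-\frac1{\gamma_i}\Big)\Delta_i .
\]
By Lemma \ref{lem:mse}, $\E\|\Delta_i\|=O(i^{-\alpha/2})$. Since $\gamma_{i+1}^{-1}-\gamma_i^{-1}=O(i^{\alpha-1})$, we get $\E\|B_n\|=O(n^{\alpha/2})$. By Lemma \ref{lem:score}(c),
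\[
\sum_{i=1}^n\E\|\rho_i\|\le K\sum_{i=1}^n\E\|\Delta_{i-1}\|^2=O(n^{1-\alpha}).
\]
Finally, $\zeta_i$ is $s_i(\wh\beta_{i-1})-s_i(\beta_0)$ minus its conditional mean given $\mathcal F_{i-1}$. The $\zeta_i$ are thus orthogonal, and by Lemma \ref{lem:score}(b),
\[
\E\Big\|\sum_{i=1}^n\zeta_i\Big\|^2=\sum_{i=1}^n\E\|\zeta_i\|^2\le K\sum_{i=1}^n\E\|\Delta_{i-1}\|=O(n^{1-\alpha/2}).
\]
Dividing (\ref{decomp}) by $\sqrt n$ gives (\ref{rate}), whose right side tends to zero because $1/2<\alpha<1$. This proves (i). The vectors $s_i(\beta_0)$ are i.i.d.\ and bounded, with mean zero and covariance $V$. The classical central limit theorem and Slutsky's lemma give (ii).\qed

\subsection{Proof of Theorem \ref{boot}}
(i) Include $\omega_1,\dots,\omega_i$ in $\mathcal F_i$, and define $\Delta_i^*,\rho_i^*,\zeta_i^*$ from $\wh\beta_i^*$ and $s_i^*$ as above. Fix $M>0$ and let $I_i$ be the indicator that $h_j\omega_j\le M$ for all $j\le i$, with $I_0=1$. By Markov's inequality,
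\begin{equation}\label{trunc}
\Pp(I_n=0)\le M^{-2}\,\E\omega_1^2\sum_{j\ge1}h_j^2,
\end{equation}
and the series converges. For a large enough $\kappa=\kappa(M)\ge c^2/4$ and all $h\ge0$,
\[
(\cosh h-1)I\{h\le M\}\le\kappa h^2,\qquad(\cosh h-c\sinh h)I\{h\le M\}\le1-ch+\kappa h^2 .
\]
Apply (\ref{step}) given $\mathcal F_{i-1}$ and $\omega_i$, with $b=\Delta_{i-1}^*$ and $h=h_i\omega_i$, multiply by $I_i$, and take expectations. With $\kappa'=\kappa\E\omega_1^2$, the numbers $v_i^*=\E\{I_i\Phi(\Delta_i^*)\}$ satisfy
\[
v_i^*\le(1-ch_i+\kappa'h_i^2)\,v_{i-1}^*+\kappa'h_i^2 .
\]
As in (\ref{max}), $\E(I_i\|\Delta_i^*\|^2)=O(\gamma_i)$.

The identity (\ref{decomp}) holds for the starred quantities. On $\{I_n=1\}$ its last member is unchanged if $\Delta_i^*,\rho_i^*,\zeta_i^*$ are replaced by $I_i\Delta_i^*$, $I_{i-1}\rho_i^*$, $I_{i-1}\zeta_i^*$. The vectors $I_{i-1}\zeta_i^*$ have conditional mean zero given $\mathcal F_{i-1}$, and second moments at most $K\,\E\omega_1^2\,\E(I_{i-1}\|\Delta_{i-1}^*\|)$. The three estimates of Section A.3 therefore give $\E(I_n\|R_n^*\|)\to0$. Since $M$ is arbitrary, (\ref{trunc}) shows that $R_n^*=o_p(1)$.

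\medskip
(ii) We first check that $V$ is nonsingular. Let $a\ne0$ and use the notation of Section A.1 with $b=0$. Then $k\,a^Ts_i(\beta_0)$ is the sum over pairs of the symmetric, centered kernel $g(Z_1,Z_2)=a^TWJ$. Two distinct terms have covariance $0$ or $\E[\{\E(g\mid Z_1)\}^2]\ge0$. Hence
\[
k^2a^TVa\ge\E g^2=\E\big[(a^TW)^2\{1-\ol F(m_0)^2\}\big].
\]
As $f$ is continuous, $F(m)=0$ implies $q(m)=0$. So $a^TVa=0$ would force $a^TH_0a=0$ by (\ref{hess}), contrary to (A4).

Subtracting (\ref{rep}) from (\ref{repstar}) gives
\[
\sqrt n(\ol\beta_n^*-\ol\beta_n)=-\frac1{\sqrt n}\sum_{i=1}^n(\omega_i-1)H_0^{-1}s_i(\beta_0)+R_n^*-R_n .
\]
Given the data, the first term on the right is a normalized sum of independent centered vectors. Its conditional covariance tends to $\Sigma$ almost surely by the law of large numbers. Lindeberg's condition holds because $\|s_i(\beta_0)\|\le K$ and $\E\omega_1^2<\infty$. Its conditional law thus converges to $N(0,\Sigma)$ almost surely. For each $\eta>0$, Markov's inequality gives $\Pp^*(\|R_n^*-R_n\|>\eta)\to0$ in probability. Since $\Sigma$ is nonsingular, the distribution function of $N(0,\Sigma)$ is continuous. By P\'olya's theorem and Theorem \ref{main}(ii), both distribution functions in (ii) converge to it uniformly, the conditional one in probability.\qed

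\end{document}
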